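\documentclass[draftcls, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Kr}{K_{\mathrm{R}}}
\newcommand{\spn}[1]{\langle #1 \rangle}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Over a Fixed Field, the Worst-Case Density of Optimal Rank Metric
Covering Codes Is Linear in the Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Kr(q^m,n,\rho)$ be the least number of balls of rank radius $\rho$
that cover $\GF(q^m)^n$, where $0<\rho<n\le m$. We prove that
$n/2+1\le \Kr(q^m,n,\rho)\le 2nq^{(m-\rho)(n-\rho)}$. Hence
$\Kr(q^m,n,\rho)$ has order $n$ when $q$ and $m-\rho$ are fixed. For
fixed $q$, the largest density of an optimal covering code of length $n$
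also has order $n$, so the sphere covering bound is not always tight up
to a constant factor. We further prove that
$\Kr(q^m,n,\rho)>(q-1)\lfloor n/\ell_q\rfloor$, where
$\ell_q\sim 3\ln q/\ln\ln q$. For $m=n=\rho+1$, a construction of
Gadouleau and Yan is therefore optimal within a factor of $2$ when $q=2$,
and within a factor of $2\ell_q$ for every $q$.
\end{abstract}

\begin{IEEEkeywords}
Rank metric codes, covering codes, covering density, common complements,
hyperplane covers.
\end{IEEEkeywords}

\section{Introduction}

Rank metric codes are used in network coding, storage, and cryptography
(see \cite{bartz} for a survey). Their packing problem is solved by
maximum rank distance codes, but their covering problem is open. It asks
for the minimum cardinality $\Kr(q^m,n,\rho)$ of a code in $\GF(q^m)^n$
with rank covering radius at most $\rho$. By transposition, and leaving
out trivial cases, we assume $0<\rho<n\le m$ throughout. The sphere
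covering bound is within a constant factor of $q^{(m-\rho)(n-\rho)}$, and
the ratio of the cardinality of a covering code to this bound is called
its density.

General bounds on $\Kr(q^m,n,\rho)$ are due to Gadouleau and Yan
\cite{gy08,gy09}. Their lower bounds refine the sphere covering bound by
accounting for overlaps between balls. Their upper bounds come from
explicit constructions and from greedy arguments. The standard greedy
argument \cite{cohen} guarantees density $O(\rho(m+n-\rho)\ln q)$, which
is quadratic in $n$ for square matrices and large radii. Later work has
mostly concerned the covering radii of given codes and the covering
problem for linear codes \cite{byrne,bonini,marino}.

The gap is easiest to see when $m=n$ and $\rho=n-1$. Here
$\Kr(q^n,n,n-1)$ is the least number of additive translates of
$\mathrm{GL}_n(q)$ with no common element, and
\cite[Proposition~3]{gy09} gives
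\begin{equation}\label{eq:gy}
\Kr(q^n,n,n-1)\le (q-1)n+1 .
\end{equation}
Among codes supported on a single row, (\ref{eq:gy}) is optimal by the
theorem of Jamison \cite{jamison} and of Brouwer and Schrijver
\cite{brouwer}. For arbitrary codes, the sphere covering bound is at most
$q$, and the lower bound tabulated in \cite{gy09} for $q=2$ and
$4\le n\le 7$ is $3$. The same quantity arises in ring theory. Handelman
\cite{handelman} studies when translates of $\mathrm{GL}_n(q)$ intersect.
Dol\v{z}an and \v{S}krekovski \cite{dolzan} relate $\Kr(q^n,n,n-1)$ to
domination in total graphs and bound it using planar blocking sets. We
know of no earlier lower bound on it that tends to infinity with $n$ for
fixed $q$.

In this paper we prove, for every prime power $q$ and all
$0<\rho<n\le m$, that
\begin{equation}\label{eq:main}
\max\left\{\frac n2+1,\ (q-1)\left\lfloor\frac n{\ell_q}\right\rfloor+1\right\}
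\le \Kr(q^m,n,\rho)\le 2n\,q^{(m-\rho)(n-\rho)} .
\end{equation}
Here $\ell_q=3L+2$, where $L$ is the least positive integer with
$(L/e)^L\ge q$, so $\ell_q\sim3\ln q/\ln\ln q$ as $q\to\infty$. The
bounds (\ref{eq:main}) show that $\Kr(q^m,n,\rho)=\Theta(n)$ when $q$ and
$m-\rho$ are fixed. They also show that the optimal density is always
$O(n)$, and that this order cannot be lowered for any fixed $q$. We do
not find the exact value of $\Kr(q^n,n,n-1)$, and the lower bounds in
(\ref{eq:main}) improve on the sphere covering bound only when
$q^{(m-\rho)(n-\rho)}=O(qn)$.

The lower bounds are the main contribution, and they do not use volumes
of balls. We regard codewords as subspaces and study the subspaces that
are complementary to all of them. Section~\ref{sec:geometry} shows that
the covering property forces a short linear relation inside certain
extremal subspaces of this kind. Section~\ref{sec:bounds} shows that, if
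the code is small, exchanging one basis vector usually destroys such a
relation. That section also contains the upper bound, the exact value of
$\Kr(q^m,n,n-1)$ for $m\ge 2n-1$, and improvements to the table in
\cite{gy09}.

\section{Preliminaries}

Write $F=\GF(q)$. Fixing a basis of $\GF(q^m)$ over $F$ identifies
$\GF(q^m)^n$ with $F^{m\times n}$, and the rank distance between
${\bf X}$ and ${\bf Y}$ is $\rk({\bf X}-{\bf Y})$. Angle brackets denote
linear spans over $F$, and $\gauss{n}{a}$ is the number of
$a$-dimensional subspaces of $F^n$. If $v(\rho)$ is the number of
matrices of rank at most $\rho$, then the optimal density is
\[
\mu(q^m,n,\rho)=\Kr(q^m,n,\rho)\,v(\rho)\,q^{-mn}.
\]
By \cite[Lemma~5]{gy08}, and since $\prod_{i\ge1}(1-2^{-i})^{-1}<7/2$,
\begin{equation}\label{eq:volume}
q^{-(m-\rho)(n-\rho)}\le v(\rho)\,q^{-mn}<\tfrac72\,q^{-(m-\rho)(n-\rho)} .
\end{equation}
Deleting the last $m-n$ rows of all codewords does not increase the
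covering radius. Therefore
\begin{equation}\label{eq:square}
\Kr(q^m,n,\rho)\ge \Kr(q^n,n,n-1).
\end{equation}

We also use the minimum distance of generalized Reed--Muller codes
\cite{kasami} (see also \cite{alon}), in the following form.

\begin{lemma}\label{lemma:rm}
Let $t$ be a positive integer. If a polynomial over $F$ of degree at most
$(q-1)t$ is nonzero at some point of $F^N$, then it is nonzero at no
fewer than $q^{N-t}$ points of $F^N$.
\end{lemma}

\section{Geometrical Properties of Common Complements}\label{sec:geometry}

In this section, $\{{\bf C}_1,\ldots,{\bf C}_K\}$ is a code in
$F^{n\times n}$ with covering radius at most $n-1$. We pass to subspaces
by the lifting operation of \cite{silva}. Let $V=F^n\oplus F^n$ and
$W=\{0\}\oplus F^n$. The complements of $W$ in $V$ are the graphs
$\{(x,{\bf X}x):x\in F^n\}$ of the matrices ${\bf X}\in F^{n\times n}$.
Two graphs are complementary if and only if the difference of their
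matrices is invertible. Let $A_i$ be the graph of ${\bf C}_i$.

Call a subspace of $V$ \emph{free} if it is a complement of every $A_i$.
Then $W$ is free, and the assumption on the covering radius says that no
free subspace is a complement of $W$. Among the subspaces $U+W$ with $U$
free, fix one of largest dimension and call it $T$. Since
$W\subseteq T\ne V=A_1+W$, we can also fix a vector
$\zeta\in A_1\setminus T$.

A \emph{state} is a pair $(U,\beta)$ such that
\[
U \text{ is free},\qquad U+W=T,\qquad 0\ne\beta\in U\cap W .
\]
States exist because $\dim T<2n$. The \emph{projections} of a state are
the vectors $z_1,\ldots,z_K$, where $z_i$ is the unique element of
$U\cap(\zeta+A_i)$. Note that $z_1=0$.

\begin{lemma}\label{lemma:forced}
Let $(U,\beta)$ be a state. If $f$ is a linear form on $U$ with
$f(z_i)\ne1$ for all $i$, then $f(\beta)=0$. In particular,
$\beta\in\spn{z_1,\ldots,z_K}$.
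\end{lemma}

\begin{IEEEproof}
Extend $f$ to $U\oplus\spn{\zeta}$ by $f(\zeta)=1$, and let $U'$ be the
kernel of the extension, so that $\dim U'=n$. The subspace $A_i$ meets
$U\oplus\spn{\zeta}$ in $\spn{\zeta-z_i}$, and $f(\zeta-z_i)\ne0$. Hence
$U'$ is free. If $f(\beta)\ne0$, then
$U'+\spn{\beta}=U\oplus\spn{\zeta}$. This gives
$U'+W=T\oplus\spn{\zeta}$, contrary to the choice of $T$. The last claim
follows by taking the forms $f$ that vanish on all $z_i$.
\end{IEEEproof}

New states are obtained by exchanging $\beta$ for another vector of $W$.

\begin{lemma}\label{lemma:exchange}
Let $(U,\beta)$ be a state, and let $U=H\oplus\spn{\beta}$.
\begin{enumerate}
\item Each $A_i+H$ is a hyperplane of $V$ that does not contain $\beta$.
\item If $\beta'\in W$ lies in none of these hyperplanes, then
$(H\oplus\spn{\beta'},\beta')$ is a state. Its projections satisfy
$z_i'=z_i$ whenever $z_i\in H$.
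\item If $K\le(q-1)t$ for an integer $t$, then there are at least
$q^{n-t}$ such vectors $\beta'$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The first claim holds because $V=A_i\oplus H\oplus\spn{\beta}$. For the
second, we likewise have $V=A_i\oplus H\oplus\spn{\beta'}$ for all $i$.
Moreover $H+\spn{\beta'}+W=H+W=T$, since $\beta,\beta'\in W$. The
statement on projections follows from their uniqueness. For the third
claim, multiply $K$ linear forms that define the hyperplanes $A_i+H$. The
product is nonzero at $\beta$, so Lemma~\ref{lemma:rm} applies to its
restriction to $W$.
\end{IEEEproof}

We next show that $\beta$ is a combination of few projections. The tool
is a Bonferroni-type estimate, which is a truncated form of Whitney's
broken circuit expansion \cite{whitney}.

\begin{lemma}\label{lemma:compare}
Let $r\ge0$, and let $\xi$ and $\xi'$ be random vectors, each uniformly
distributed on an affine subspace of $F^k$. Suppose that they have the
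same distribution on every set of at most $r$ coordinates. Let $P$ and
$P'$ be the probabilities that $\xi$ and $\xi'$, respectively, have no
zero coordinate. Then $|P-P'|\le\binom kr q^{-r}$.
\end{lemma}

\begin{IEEEproof}
We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$. Each
coordinate vanishes with probability $0$, $1/q$, or $1$, and this
probability is the same for $\xi$ and $\xi'$. If it is $1$ for some
coordinate, then $P=P'=0$. Otherwise, let $I$ be the set of coordinates
for which it is $1/q$. Splitting according to the first zero coordinate
gives
\[
1-P=\frac1q\sum_{i\in I}
\Pr\{\xi_1\ne0,\ldots,\xi_{i-1}\ne0\mid\xi_i=0\},
\]
and similarly for $P'$. Conditioned on a zero in coordinate $i$, the
first $i-1$ coordinates of $\xi$ and $\xi'$ satisfy the hypotheses of the
lemma with $r-1$ in place of $r$. Therefore
\[
|P-P'|\le\frac1q\sum_{i=1}^k\binom{i-1}{r-1}q^{-(r-1)}=\binom kr q^{-r}.
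\]
\end{IEEEproof}

\begin{lemma}\label{lemma:short}
Let $t$ and $L$ be positive integers with $K\le(q-1)t$ and
$(L/e)^L\ge q$. In every state $(U,\beta)$, the vector $\beta$ is a
linear combination of at most $Lt$ projections.
\end{lemma}

\begin{IEEEproof}
Put $r=Lt$. For $\lambda\in\{0,1\}$, let $f_\lambda$ be uniformly
distributed on the linear forms on $U$ that take the value $\lambda$ at
$\beta$. The vector $\xi^{(\lambda)}=(1-f_\lambda(z_i))_{i=1}^K$ is
uniformly distributed on an affine subspace of $F^K$. Let $P_\lambda$ be
the probability that it has no zero coordinate.
Lemma~\ref{lemma:forced} gives $P_1=0$. The polynomial
$f\mapsto\prod_i(1-f(z_i))$ is nonzero at $f=0$, so Lemma~\ref{lemma:rm}
gives $P_0\ge q^{-t}$.

Suppose that the claim fails. Then for every set $S$ of at most $r$
indices there is a linear form $g$ with $g(\beta)=1$ and $g(z_i)=0$ for
all $i\in S$. Since $f_0+g$ has the same distribution as $f_1$, the
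vectors $\xi^{(0)}$ and $\xi^{(1)}$ have the same distribution on $S$.
Lemma~\ref{lemma:compare} now yields
\[
q^{-t}\le P_0-P_1\le\binom Kr q^{-r}<\frac{t^r}{r!}
\le\left(\frac eL\right)^{Lt}\le q^{-t},
\]
which is a contradiction.
\end{IEEEproof}

\section{Bounds on the Cardinality and Density of Covering Codes}
\label{sec:bounds}

The first lower bound needs a single exchange, applied to a state whose
projections span as large a subspace as possible.

\begin{proposition}\label{prop:half}
For $0<\rho<n\le m$, we have $\Kr(q^m,n,\rho)\ge n/2+1$.
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:square}), it suffices to show that $n\le 2K-2$ in the setting
of Section~\ref{sec:geometry}. Suppose that $n\ge2K-1$. Choose a state
$(U,\beta)$ for which $Z=\spn{z_1,\ldots,z_K}$ has the largest dimension,
and choose a basis of $Z$ consisting of projections. By
Lemma~\ref{lemma:forced} we have $0\ne\beta\in Z$, so some basis vector
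$z_j$ has a nonzero coefficient in the expansion of $\beta$. Let $Z_0$ be
the span of the other basis vectors. Then $Z=Z_0\oplus\spn{\beta}$, and
$z_j\in\lambda\beta+Z_0$ for some $\lambda\ne0$. Since $z_1=0$, we have
$\dim Z_0\le K-2$. Choose $H\supseteq Z_0$ with $U=H\oplus\spn{\beta}$.

The subspace $W\cap\bigcap_i(A_i+H)$ has dimension at least
$n-K\ge K-1$. The subspace $W\cap(A_j+Z_0)$ has dimension at most
$\dim Z_0\le K-2$, because $W\cap A_j=\{0\}$. Hence there is a vector
\begin{equation}\label{eq:w}
w\in W\cap\bigcap_{i=1}^K(A_i+H),\qquad w\notin A_j+Z_0 .
\end{equation}
Put $\beta'=\beta+w$. This vector lies in no $A_i+H$, so
$(H\oplus\spn{\beta'},\beta')$ is a state by Lemma~\ref{lemma:exchange}.
The span $Z'$ of its projections contains $Z_0$ by
Lemma~\ref{lemma:exchange}, and it contains $\beta'$ by
Lemma~\ref{lemma:forced}. Since $\dim Z'\le\dim Z$, it follows that
$Z'=Z_0\oplus\spn{\beta'}$. Thus $z_j'\in\lambda'\beta'+Z_0$ for some
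$\lambda'\in F$.

Both $z_j$ and $z_j'$ lie in $\zeta+A_j$, and therefore
\[
(\lambda'-\lambda)\beta+\lambda'w\in A_j+Z_0\subseteq A_j+H .
\]
The hyperplane $A_j+H$ contains $w$ but not $\beta$, so
$\lambda'=\lambda\ne0$. But then $w\in A_j+Z_0$, contrary to
(\ref{eq:w}).
\end{IEEEproof}

For large $q$ we use the short relations of Lemma~\ref{lemma:short}. An
exchange that destroys one of them may create another, so we replace the
extremal choice by a double count, as in the switching method of
combinatorial enumeration.

\begin{proposition}\label{prop:q}
Let $L$ be a positive integer with $(L/e)^L\ge q$. For $0<\rho<n\le m$,
\[
\Kr(q^m,n,\rho)\ge(q-1)\left\lfloor\frac{n}{3L+2}\right\rfloor+1 .
\]
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:square}), we may again work in the setting of
Section~\ref{sec:geometry}. Put $t=\lceil K/(q-1)\rceil$ and $r=Lt$.
Consider the triples $(U,\beta,H)$ in which $(U,\beta)$ is a state and
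$U=H\oplus\spn{\beta}$. Let $N$ be the number of states, and let $M$ be
the number of subspaces $H$ that occur in a triple. Each state occurs in
exactly $q^{n-1}$ triples. By Lemma~\ref{lemma:exchange}, each of the $M$
subspaces occurs in at least $q^{n-t}$ triples. Hence
\begin{equation}\label{eq:all}
Nq^{n-1}\ge Mq^{n-t}.
\end{equation}

For each state, fix a vector $c\in F^K$ of least Hamming weight with
$\beta=\sum_i c_iz_i$. By Lemma~\ref{lemma:short}, its weight is between
$1$ and $r$. Let $j$ be the first index with $c_j\ne0$, and let
$Z_0=\spn{z_i:c_i\ne0,\ i\ne j}$. Then $\dim Z_0\le r-1$, and
$\beta\notin Z_0$ by the minimality of the weight. Call a triple
$(U,\beta,H)$ \emph{special} if $H\supseteq Z_0$. Each state occurs in
$q^{n-1-\dim Z_0}\ge q^{n-r}$ special triples.

We claim that a special triple is determined by $H$ and $c$. The vector
$c$ determines $j$. For $i\ne j$ with $c_i\ne0$, the projection $z_i$ is
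the only element of $H\cap(\zeta+A_i)$. Moreover,
\[
\beta\equiv c_j\zeta+\sum_{i\ne j}c_iz_i \pmod{A_j}.
\]
This congruence determines $\beta$, since $\beta\in W$ and
$W\cap A_j=\{0\}$. Finally $U=H\oplus\spn{\beta}$, which proves the
claim. Consequently
\begin{equation}\label{eq:special}
Nq^{n-r}\le MB,
\end{equation}
where $B$ is the number of vectors of weight at most $r$ in $F^K$. Using
$1-1/q\le\ln q$, we get
\[
B\le\sum_{s=0}^r\binom Ks q^s
\le q^{2r}\left(1+\frac1q\right)^K
\le q^{2r}e^{t(1-1/q)}\le q^{2r+t}.
\]
Together, (\ref{eq:all}) and (\ref{eq:special}) give
$q^{n-t-r+1}\le q^{2r+t}$, that is, $n<(3L+2)t$. Thus
$t-1\ge\lfloor n/(3L+2)\rfloor$, and the result follows from
$K>(q-1)(t-1)$.
\end{IEEEproof}

For the upper bound we set $\rho$ rows to zero, as in
\cite[Proposition~3]{gy09}, and fill the other rows with a union of
linear codes over an extension field. Their generator matrices form a
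lossless rank extractor, a notion due to Gabizon and Raz \cite{gabizon}.

\begin{proposition}\label{prop:upper}
Let $0<\rho<n\le m$. Put $a=n-\rho$, $b=m-\rho$, and
$p=1-\prod_{i=1}^a(1-q^{-bi})$. If $s$ is a positive integer with
$\gauss{n}{a}p^s<1$, then
\[
\Kr(q^m,n,\rho)\le s(q^{ab}-1)+1 .
\]
In particular, $\Kr(q^m,n,\rho)\le 2nq^{ab}$.
\end{proposition}

\begin{IEEEproof}
Let $E=\GF(q^b)$, and identify $F^{b\times n}$ with the space $E^n$ of
row vectors. For each $a$-dimensional subspace $D$ of $F^n$, fix a matrix
${\bf B}_D\in F^{n\times a}$ whose columns are a basis of $D$. It also
has rank $a$ over $E$. So if ${\bf G}\in E^{a\times n}$ is uniformly
random, then ${\bf G}{\bf B}_D$ is uniform on $E^{a\times a}$, and it is
singular with probability $p$. By the union bound, there are
${\bf G}_1,\ldots,{\bf G}_s$ such that, for every $D$, some
${\bf G}_i{\bf B}_D$ is invertible.

Take as codewords the matrices whose first $\rho$ rows are zero and whose
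last $b$ rows form ${\bf y}{\bf G}_i$, with ${\bf y}\in E^a$ and
$1\le i\le s$. There are at most $s(q^{ab}-1)+1$ of them. Given
${\bf X}\in F^{m\times n}$, choose an $a$-dimensional subspace $D$ in the
kernel of its first $\rho$ rows, and let ${\bf x}\in E^n$ represent its
last $b$ rows. Choose $i$ with ${\bf G}_i{\bf B}_D$ invertible, and put
${\bf y}={\bf x}{\bf B}_D({\bf G}_i{\bf B}_D)^{-1}$. The corresponding
codeword ${\bf C}$ satisfies $({\bf X}-{\bf C}){\bf B}_D={\bf 0}$, so
$\rk({\bf X}-{\bf C})\le\rho$.

It remains to check that $s=2n$ is allowed. If $q^b\ge3$, then
$p<1/(q^b-1)<q^{-b/2}$. If $q^b=2$, then $a=b=1$ and $p=1/2<q^{-b/2}$. In
both cases $\gauss{n}{a}p^{2n}<q^{an-bn}\le1$.
\end{IEEEproof}

Propositions~\ref{prop:half}--\ref{prop:upper} prove (\ref{eq:main}). We
add an elementary bound, which is exact when $m$ is large and $\rho=n-1$.

\begin{proposition}\label{prop:columns}
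For $2\le n\le m$, we have $\Kr(q^m,n,n-1)\ge q^{m-n+1}$, with equality
if $m\ge2n-1$.
\end{proposition}

\begin{IEEEproof}
Given $K<q^{m-n+1}$ codewords, choose the columns of a matrix ${\bf X}$
one at a time, keeping the chosen columns of ${\bf X}-{\bf C}$ linearly
independent for every codeword ${\bf C}$. Each step excludes at most
$Kq^{n-1}<q^m$ vectors. So the process can be completed, and ${\bf X}$ is
at distance $n$ from every codeword.

If $m\ge2n-1$, use the construction of Proposition~\ref{prop:upper} with
$a=1$ and $b=m-n+1\ge n$. A single row ${\bf G}_1$, with entries linearly
independent over $F$, has ${\bf G}_1{\bf B}_D\ne0$ for every $D$. The
resulting code has $q^b$ codewords.
\end{IEEEproof}

\begin{corollary}\label{cor:density}
Let $0<\rho<n\le m$.
\begin{enumerate}
\item We have
$\frac n2\,q^{-(m-\rho)(n-\rho)}<\mu(q^m,n,\rho)<7n$.
\item If $q$ and $m-\rho$ are fixed, then $\Kr(q^m,n,\rho)$ and
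$\mu(q^m,n,\rho)$ are both $\Theta(n)$. For fixed $q$, the supremum of
$\mu(q^m,n,\rho)$ over $m$ and $\rho$ is $\Theta(n)$.
\item The density $\mu(q^m,n,\rho)$ tends to infinity whenever
$\log_q n-(m-\rho)(n-\rho)$ does.
\item The right side of (\ref{eq:gy}) exceeds $\Kr(q^n,n,n-1)$ by a
factor less than $2$ if $q=2$, and by a factor at most $2\ell_q$ for
every $q$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first claim combines (\ref{eq:main}) and (\ref{eq:volume}). The
second and third follow from the first and from (\ref{eq:main}), since
$1\le n-\rho\le m-\rho$. In the fourth, the case $q=2$ is
Proposition~\ref{prop:half}. For general $q$, use
Proposition~\ref{prop:q} and $\lfloor n/\ell_q\rfloor\ge n/(2\ell_q)$
when $n\ge\ell_q$. When $n<\ell_q$, use the bound $\Kr(q^n,n,n-1)\ge q$
from Proposition~\ref{prop:columns}.
\end{IEEEproof}

The bounds are also useful for small parameters.
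Table~\ref{table:bounds} lists some of the entries of
\cite[Table~I]{gy09} that they improve. The new lower bounds come from
Proposition~\ref{prop:half} when $m=n$ and from
Proposition~\ref{prop:columns} otherwise, and they make eight entries
exact. The new upper bounds come from Proposition~\ref{prop:upper} with
the least admissible $s$.

\begin{table}[!htp]
\centering
\caption{Some improved bounds on $\Kr(2^m,n,\rho)$. New bounds are in
boldface.}
\label{table:bounds}
\begin{tabular}{|c|c|c||c|r|r|}
\hline
$(m,n,\rho)$ & range in \cite{gy09} & new range &
$(m,n,\rho)$ & upper bound in \cite{gy09} & new upper bound\\
\hline
$(4,2,1)$ & 7--8   & {\bf 8}           & $(4,4,2)$ & 48        & {\bf 46}\\
$(5,2,1)$ & 12--16 & {\bf 16}          & $(5,4,2)$ & 256       & {\bf 127}\\
$(5,3,2)$ & 6--8   & {\bf 8}           & $(5,5,2)$ & 2773      & {\bf 1534}\\
$(5,5,4)$ & 3--6   & {\bf 4}--6        & $(6,5,3)$ & 256       & {\bf 190}\\
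$(6,2,1)$ & 23--32 & {\bf 32}          & $(6,6,2)$ & 401784    & {\bf 196606}\\
$(6,3,2)$ & 11--16 & {\bf 16}          & $(6,6,3)$ & 4092      & {\bf 2045}\\
$(6,4,3)$ & 6--16  & {\bf 8}--{\bf 15} & $(6,6,4)$ & 154       & {\bf 91}\\
$(6,6,5)$ & 3--7   & {\bf 4}--7        & $(7,6,3)$ & 32768     & {\bf 12286}\\
$(7,2,1)$ & 44--64 & {\bf 64}          & $(7,6,4)$ & 708       & {\bf 253}\\
$(7,3,2)$ & 20--32 & {\bf 32}          & $(7,7,2)$ & 233549482 & {\bf 100663294}\\
$(7,4,3)$ & 10--16 & {\bf 16}          & $(7,7,3)$ & 573590    & {\bf 262141}\\
$(7,5,4)$ & 6--16  & {\bf 8}--{\bf 15} & $(7,7,4)$ & 5686      & {\bf 2556}\\
$(7,7,6)$ & 3--8   & {\bf 5}--8        & $(7,7,5)$ & 211       & {\bf 106}\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{bartz}
H.~Bartz, L.~Holzbaur, H.~Liu, S.~Puchinger, J.~Renner, and
A.~Wachter-Zeh, ``Rank-metric codes and their applications,''
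arXiv:2203.12384, 2022.

\bibitem{gy08}
M.~Gadouleau and Z.~Yan, ``Packing and covering properties of rank metric
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008;
arXiv:cs/0701098.

\bibitem{gy09}
M.~Gadouleau and Z.~Yan, ``Bounds on covering codes with the rank
metric,'' \emph{IEEE Commun. Lett.}, vol.~13, 2009; arXiv:0809.2968.

\bibitem{cohen}
G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein, \emph{Covering Codes}.
Amsterdam: North-Holland, 1997.

\bibitem{byrne}
E.~Byrne and A.~Ravagnani, ``Covering radius of matrix codes endowed with
the rank metric,'' \emph{SIAM J. Discrete Math.}, vol.~31, 2017;
arXiv:1608.08755.

\bibitem{bonini}
M.~Bonini, M.~Borello, and E.~Byrne, ``Saturating systems and the
rank-metric covering radius,'' arXiv:2206.14740, 2022.

\bibitem{marino}
G.~Marino, A.~Neri, and A.~Vallefuoco, ``Covering radius of rank-metric
codes via covering lifts and clubs,'' arXiv:2610.11926, 2026.

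\bibitem{jamison}
R.~E. Jamison, ``Covering finite fields with cosets of subspaces,''
\emph{J. Combin. Theory Ser. A}, vol.~22, pp.~253--266, 1977.

\bibitem{brouwer}
A.~E. Brouwer and A.~Schrijver, ``The blocking number of an affine
space,'' \emph{J. Combin. Theory Ser. A}, vol.~24, pp.~251--253, 1978.

\bibitem{handelman}
D.~Handelman, ``Abstract fractional linear transformations,''
arXiv:2511.17383, 2025.

\bibitem{dolzan}
D.~Dol\v{z}an and R.~\v{S}krekovski, ``Domination versus covering in
total graphs of finite rings,'' arXiv:2611.41469, 2026.

\bibitem{kasami}
T.~Kasami, S.~Lin, and W.~W. Peterson, ``New generalizations of the
Reed--Muller codes---Part I: Primitive codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~14, pp.~189--199, 1968.

\bibitem{alon}
N.~Alon and Z.~F\"uredi, ``Covering the cube by affine hyperplanes,''
\emph{European J. Combin.}, vol.~14, pp.~79--83, 1993.

\bibitem{silva}
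D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``A rank-metric approach to
error control in random network coding,'' \emph{IEEE Trans. Inf. Theory},
vol.~54, pp.~3951--3967, 2008.

\bibitem{whitney}
H.~Whitney, ``A logical expansion in mathematics,'' \emph{Bull. Amer.
Math. Soc.}, vol.~38, pp.~572--579, 1932.

\bibitem{gabizon}
A.~Gabizon and R.~Raz, ``Deterministic extractors for affine sources over
large fields,'' \emph{Combinatorica}, vol.~28, pp.~415--440, 2008.

\end{thebibliography}

\end{document}
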